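\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\sP}{\mathsf P}
\newcommand{\sL}{\mathsf L}
\newcommand{\sT}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf Social Optima in Mean Field LQG Control with Volatility Uncertainty without Uniform Concavity}
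\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean field linear-quadratic-Gaussian (LQG) social control problem of Huang, Wang and Yong, in which a fully informed adversary chooses the volatility of the common noise. They obtained a loss of $O(N^{-1/2})$ per agent for decentralized strategies, assuming that the adversary's problem is uniformly concave and that two forward-backward systems are solvable. With inhomogeneous terms adapted to the common noise, we replace these assumptions by finiteness of the value, so that the critical attenuation level is allowed. Let $\lambda(t)\ge0$ be the least eigenvalue of the weight in the adversary's Riccati equation. If $\lambda>0$ almost everywhere, we construct open-loop decentralized strategies that are asymptotically optimal. Their loss is $O(N^{-\alpha})$ whenever $\lambda^{-\alpha}$ is integrable, $0<\alpha\le1$. In particular, uniform concavity gives the sharp bound $O(1/N)$ with no solvability assumption. Under an integrability and a nondegeneracy condition we determine, up to $O(1/N)$, the order of the least loss among controls adapted to the common and the individual noise. In critical examples this loss has order $(\log N)/N$, $N^{-1/(2n-1)}$ in state dimension $n\ge2$, or $1$, while the usual mean field strategy has infinite worst-case cost for every $N$.
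\end{abstract}

\section{Introduction}

\subsection{Decentralized social control of large populations}
In mean field social control, $N$ weakly coupled agents minimize the sum of their costs, each using little information about the others. The basic question is how much they lose, per agent, against a planner who sees everything. For LQG models, Huang, Caines and Malham\'e \cite{HCM} bounded the loss by $O(N^{-1/2})$. Arabneydi and Mahajan \cite{AM} obtained $O(1/N)$ for additive noise, and Huang and Yang \cite{HY} did so for controlled diffusions with common noise and indefinite weights. See \cite{WZFL} for exact decentralized solutions in finite populations, \cite{BJ} for estimates uniform in time, and \cite{JL} for convex nonlinear models. None of these models has an adversary.

\subsection{Volatility uncertainty and the critical attenuation level}
In the soft-constraint approach to robustness \cite{BB}, an adversary selects the unknown part of the model and pays a quadratic penalty for it. Uncertain drifts are treated in \cite{HH} for mean field games and in \cite{WHZ,XWH} for social control. Other formulations of robust mean field control appear in \cite{DL,LNP,LLMS}.

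The closest work to ours is that of Huang, Wang and Yong \cite{HWY}, where the adversary selects the volatility of the common noise. Their main theorem gives decentralized strategies with loss $O(N^{-1/2})$ under their standing hypothesis (H1) and three further ones: uniform concavity in the volatility, convexity of the worst-case cost, and unique solvability of two forward-backward stochastic differential equations (FBSDEs).

Uniform concavity excludes the critical attenuation level, that is, a penalty at the boundary of those for which the value is finite. This is the strongest robustness one can ask for, and for deterministic data the value there is still finite (Proposition \ref{p:mf}). A new difficulty arises at this level. The average of the controls fluctuates by about $N^{-1/2}$, and an adversary who observes all the noises may amplify this fluctuation without bound. A planner can cancel it by coordination, whereas decentralized agents cannot. We know of no earlier result on asymptotic social optimality in this regime.

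\subsection{Outline of the analysis and comparison}
We keep the dynamics, the costs and the open-loop formulation of \cite{HWY}, with the conventions of Remark \ref{r:conv}. The analysis differs in three respects.

\medskip
(i) An exact identity for the worst-case cost replaces the person-by-person variations. It uses the familiar splitting into mean and deviations (see \cite{AM}), and it remains valid when no worst volatility exists.

\medskip
(ii) As in Sun, Li and Yong \cite{SLY}, we obtain the adversary's Riccati solution by regularization. The limit solves an equation with a pseudo-inverse, of the type studied in \cite{AMZ}. We do not assume that the associated feedback gain is square integrable, except in Section \ref{s:sharp}.

\medskip
(iii) The strategy is modified. We discard those terms in the Wiener chaos expansion of the mean field strategy which the adversary could amplify too much. The key estimate uses a variant of second quantization \cite{Janson}, and the choice of cut-off is the usual one in real interpolation \cite{BL}.

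\medskip
Let $\lambda(t)$ be the least eigenvalue of the weight $R_0-K(t)$ in that Riccati equation. Under (H1) and finiteness of the value, our contributions are as follows.

\medskip
(1) If $\lambda>0$ a.e., one strategy, computed by $O(\log N)$ linear filters per agent, is asymptotically optimal. Its loss is $O(N^{-\alpha})$ for each $\alpha\in(0,1]$ with $\int_0^T\lambda^{-\alpha}dt<\infty$ (Theorem \ref{t:main}).

\medskip
(2) The loss is $O(1/N)$ under uniform concavity, with no other hypothesis. It is also $O(1/N)$ at the critical level if the coefficient $C_0$ of the state in the common noise is invertible (Corollary \ref{c:main}).

\medskip
(3) If the gain is square integrable and a nondegeneracy condition holds, the least decentralized loss has the order of $\int_0^T(1+N\lambda)^{-1}dt$, up to $O(1/N)$. In that case $\lambda>0$ a.e.\ is also necessary for asymptotic optimality (Theorem \ref{t:sharp}).

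\medskip
(4) Examples have least loss of order $1/N$, $(\log N)/N$, $N^{-1/(2n-1)}$ with $n\ge2$, and $1$. In the last three cases the usual mean field strategy has infinite worst-case cost.

\medskip
Section 2 states the problem. Sections 3 and 4 treat the adversary and the team. Section 5 constructs the strategies and Section 6 proves their asymptotic optimality. Section 7 gives lower bounds and examples, and Section 8 concludes.

\section{Problem formulation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|x|_M^2=x^TMx$, and $M^\dagger$ for the pseudo-inverse. For processes, $\langle X,Y\rangle=\E\int_0^TX^TY\,dt$, $\|X\|^2=\langle X,X\rangle$ and $\|X\|_M^2=\langle X,MX\rangle$.

Let $N\ge2$, and let $W_0,\dots,W_N$ be independent scalar Brownian motions. Denote by $\mathbb F$, $\mathbb F^0=\{\mathcal F^0_t\}$ and $\mathbb G^i=\{\mathcal G^i_t\}$ the augmented filtrations generated by all of them, by $W_0$, and by $(W_0,W_i)$. The space $L^2_{\mathbb F}$ consists of the $\mathbb F$-progressive processes with $\|X\|<\infty$, and similarly for the other filtrations. Agent $i$ has state $x_i\in\R^n$ and control $u_i\in\R^r$, with
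\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i+f)dt+(Du_i+\sigma)dW_i+(C_0x_i+D_0u_i+v)dW_0,\qquad x_i(0)=x_0\in\R^n .
\end{equation}
The unknown volatility $v\in L^2_{\mathbb F}$ is called $\sigma_0$ in \cite{HWY}. With $\bar x=\frac1N\sum_ix_i$, set
\begin{equation}\label{cost}
\J_N(u)=\sup_{v\in L^2_{\mathbb F}}\Big\{\frac1N\sum_{i=1}^N\Big(\|x_i-\Gamma\bar x-\eta\|_Q^2+\|u_i\|_R^2+\E|x_i(T)-\Gamma_0\bar x(T)-\eta_0|_G^2\Big)-\|v\|_{R_0}^2\Big\}.
\end{equation}
This is $\frac2NJ^{\rm wo}_{\rm soc}(u)$ in the notation of \cite{HWY}. The centralized value, the decentralized value and the least loss are
\[
V_N^c=\inf_{u_i\in L^2_{\mathbb F}}\J_N(u),\qquad V_N^d=\inf_{u_i\in L^2_{\mathbb G^i}}\J_N(u),\qquad g_N=V_N^d-V_N^c .
\]
The following hypothesis is always in force.

\medskip
\textbf{(H1)} The coefficient matrices are constant, $Q,G\ge0$ and $R,R_0>0$. Moreover $f,\sigma,\eta\in L^2_{\mathbb F^0}$ and $\eta_0\in L^2(\mathcal F_T^0)$.

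\medskip
Put $\bar Q=(I-\Gamma)^TQ(I-\Gamma)$ and $\bar G=(I-\Gamma_0)^TG(I-\Gamma_0)$. The volatility shifts all states by the same process. Hence the part of \eqref{cost} that is quadratic in $v$ equals $-\M(v)$, where
\[
\M(v)=\|v\|_{R_0}^2-\|z\|_{\bar Q}^2-\E|z(T)|_{\bar G}^2,\qquad dz=Az\,dt+(C_0z+v)dW_0,\quad z(0)=0 .
\]
We refer to three conditions, the first two of which are those of \cite{HWY}.

\medskip
\textbf{(H2)} $\M(v)\ge0$ for all $v\in L^2_{\mathbb F}$.

\textbf{(H2$'$)} There is $\eps>0$ with $\M(v)\ge\eps\|v\|^2$ for all $v\in L^2_{\mathbb F}$.

\textbf{(F)} $V_N^c<\infty$ for some $N$.

\medskip
Without (F) there is nothing to optimize. We shall see that (H2$'$)$\Rightarrow$(F)$\Rightarrow$(H2), and that (F) and (H2) are equivalent when $f,\eta,\eta_0$ are deterministic. The functional $\J_N$ is a supremum of convex functionals, so the convexity hypothesis (H3) of \cite{HWY} always holds.

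\begin{remark}\label{r:conv}
In \cite{HWY} the inhomogeneous terms are written as $\mathbb F$-adapted. We take them $\mathbb F^0$-adapted, as the off-line system of that paper, driven by $W_0$ alone, requires. Also, as in \cite{HWY}, the processes $u_i$ stay fixed while $v$ varies. That paper formally adjoins the path of $x_i$ to $\mathbb G^i$, although its strategies do not use it. Our strategies are admissible in either reading. Our lower bounds concern $\mathbb G^i$-adapted controls.
\end{remark}

Until Section \ref{s:sharp}, $c$ denotes a positive constant depending only on $n,r,T$ and on upper bounds for the coefficient matrices, $R^{-1}$, $\|\sigma\|$ and the number $V$ defined in Section \ref{s:team}. It does not depend on $N$ or on the margin $\eps$ in (H2$'$).

\section{The control problem of the adversary}

Consider the Riccati system
\begin{equation}\label{ricK}
\left\{\begin{aligned}
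&\dot K+A^TK+KA+\bar Q-C_0^TR_0C_0+H^T\Delta H=0,\qquad K(T)=\bar G,\\
&\Delta=R_0-K,\qquad H=\Delta^\dagger R_0C_0,\qquad \Delta H=R_0C_0 .
\end{aligned}\right.
\end{equation}
A solution is an absolutely continuous symmetric $K$, with $0\le K\le R_0$, that satisfies \eqref{ricK} a.e. Integrating the equation gives
\begin{equation}\label{h}
\int_0^Th\,dt\le c,\qquad h:=\tr(H^T\Delta H).
\end{equation}

For $\mu$, $b=(b_1,\dots,b_N)$ and $v$ in $L^2_{\mathbb F}$, let
\begin{equation}\label{z}
dz=(Az+B\mu)dt+w\,dW_0+\sum_{j=1}^Nb_jdW_j,\qquad w=C_0z+D_0\mu+v,\qquad z(0)=0,
\end{equation}
and define $\I(\mu,b;v)=\|z\|_{\bar Q}^2+\E|z(T)|_{\bar G}^2-\|v\|_{R_0}^2$. Thus $\I(0,0;v)=-\M(v)$.

\begin{lemma}\label{l:square}
Let $K$ solve \eqref{ricK}, and put $\Theta=B^TK-D_0^TR_0C_0$. Then
\begin{equation}\label{square}
\I(\mu,b;v)=-\|w-Hz\|_\Delta^2+2\langle\mu,\Theta z+D_0^TR_0w\rangle-\|D_0\mu\|_{R_0}^2+\sum_{j=1}^N\|b_j\|_K^2 .
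\end{equation}
\end{lemma}
\begin{proof}
We have $\E\sup_t|z|^2<\infty$ and $|Hz|_\Delta^2\le h|z|^2$, so all terms are finite. It\^o's formula for $|z|_K^2$ gives
\[
\I=\|C_0z\|_{R_0}^2-\|Hz\|_\Delta^2+2\langle\mu,B^TKz\rangle+\|w\|_K^2+\sum_j\|b_j\|_K^2-\|w-C_0z-D_0\mu\|_{R_0}^2 .
\]
Expand the last square and use $R_0C_0=\Delta H$.
\end{proof}

\begin{proposition}\label{p:ric}
Condition \emph{(H2)} holds if and only if \eqref{ricK} has a solution. In that case there is a least solution. Under \emph{(H2$'$)} the least solution satisfies $\Delta(t)>0$ for all $t\in[0,T]$.
\end{proposition}
\begin{proof}
If a solution exists, \eqref{square} gives $\M(v)=\|w-Hz\|_\Delta^2\ge0$.

For the converse we use the following theorem of \cite[Section 4]{SLY}. If a stochastic LQ problem with bounded deterministic coefficients and one Brownian motion has a uniformly convex cost, then its Riccati equation has a continuous solution with uniformly positive effective control weight, and this solution represents the value function. Apply it to $\M(v)+\eps\|v\|_{R_0}^2$ on $L^2_{\mathbb F^0}$, for $0<\eps\le1$. After a change of sign we obtain $K_\eps$ with $K_\eps(T)=\bar G$, $\Delta_\eps:=(1+\eps)R_0-K_\eps>0$ and
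\begin{equation}\label{riceps}
\dot K_\eps+A^TK_\eps+K_\eps A+\bar Q-(1+\eps)C_0^TR_0C_0+(1+\eps)^2M_\eps=0,\qquad M_\eps=C_0^TR_0\Delta_\eps^{-1}R_0C_0 .
\end{equation}
Here $|x|^2_{K_\eps(t)}$ is the adversary's maximal payoff in the homogeneous problem started at $(t,x)$, with penalty $(1+\eps)R_0$. So $K_\eps\ge0$, and as $\eps\downarrow0$ it increases to a limit $K\le R_0$. Then $\Delta_\eps$ decreases to $\Delta=R_0-K$, and $M_\eps$ increases.

By \eqref{riceps}, $\int_0^T\tr M_\eps\,dt$ is bounded. Hence $M_\eps$ converges a.e.\ and in $L^1$ to a finite limit. For $y\in\R^n$,
\[
\sup_\eps y^T\Delta_\eps^{-1}y=\sup_\eps\sup_w\big(2w^Ty-|w|_{\Delta_\eps}^2\big)=\sup_w\big(2w^Ty-|w|_\Delta^2\big).
\]
The right side is finite only if $y$ is in the range of $\Delta$, and then it equals $y^T\Delta^\dagger y$. Thus $\Delta H=R_0C_0$ and $\lim M_\eps=H^T\Delta H$ a.e. Passing to the limit in the integrated form of \eqref{riceps} gives \eqref{ricK}.

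If $K'$ is another solution, the computation of Lemma \ref{l:square} on $[t,T]$ bounds the payoff from $(t,x)$ by $|x|^2_{K'(t)}$. So $K_\eps\le K'$, and $K\le K'$. Under (H2$'$) we may also take $\eps=0$, and then $K\le K_0<R_0$.
\end{proof}

In particular (H2) does not depend on $N$. From now on $K$ is the least solution, and
\[
\lambda(t)=\lambda_{\min}(\Delta(t))\ge0,\qquad \Lambda_\alpha=\int_0^T\lambda(t)^{-\alpha}dt\in(0,\infty].
\]

Let $\sP_0=\E[\,\cdot\,|\mathcal F_T^0]$ and $\sP_i=\E[\,\cdot\,|\mathcal G_T^i]-\sP_0$ for $i\ge1$. By independence, these are mutually orthogonal projections. They preserve adaptedness and commute with integration against $dt$ and $dW_0$. Moreover $\sP_0$ annihilates integrals against $dW_j$ for $j\ge1$. Define
\[
\HH_i=\{X\in L^2_{\mathbb G^i}:\sP_0X=0\},\qquad \Psi(\mu,b)=\sup_{v\in L^2_{\mathbb F}}\I(\mu,b;v),\qquad\psi(\mu)=\Psi(\mu,0).
\]
These functionals take values in $[0,\infty]$.

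\begin{lemma}\label{l:psi}
Assume \emph{(H2)}.

{\rm(i)} $\Psi$ is lower semicontinuous, $\Psi(X+X')\le2\Psi(X)+2\Psi(X')$, $\Psi(sX)=s^2\Psi(X)$ for real $s\ne0$, and $\Psi(0,b)\le\sum_j\|b_j\|_K^2$.

{\rm(ii)} If $\sP_0\mu=0$, the supremum defining $\Psi(\mu,b)$ may be restricted to $\sP_0v=0$.

{\rm(iii)} If $\mu_i\in\HH_i$, then $\psi(\sum_i\mu_i)=\sum_i\psi(\mu_i)$, and the supremum defining $\psi(\mu_i)$ may be restricted to $v\in\HH_i$. In particular, $\psi$ on $\HH_1$ does not depend on $N$.
\end{lemma}
\begin{proof}
$\Psi$ is a supremum of continuous convex functionals, and it is homogeneous because $v$ can be rescaled. With \eqref{square} this gives (i). By linearity of \eqref{z} and orthogonality, in cases (ii) and (iii) respectively,
\begin{align*}
\I(\mu,b;v)&=\I(\mu,b;v-\sP_0v)-\M(\sP_0v),\\
\I\Big(\sum_{i\ge1}\mu_i,0;v\Big)&=\sum_{i\ge1}\I(\mu_i,0;\sP_iv)-\M\Big(v-\sum_{i\ge1}\sP_iv\Big).
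\end{align*}
Now use $\M\ge0$.
\end{proof}

\section{The control problem of the team: mean and deviations}\label{s:team}

\subsection{An identity for the worst-case cost}
Let $\Pi\ge0$ solve the standard Riccati equation
\begin{equation}\label{ricPi}
\left\{\begin{aligned}
&\dot\Pi+A^T\Pi+\Pi A+C_0^T\Pi C_0+Q-F^T\Upsilon F=0,\qquad\Pi(T)=G,\\
&\Upsilon=R+D^T\Pi D+D_0^T\Pi D_0,\qquad F=-\Upsilon^{-1}(B^T\Pi+D_0^T\Pi C_0).
\end{aligned}\right.
\end{equation}
It has a unique solution on $[0,T]$, and $|\Pi|+|F|\le c$. Indeed, a local solution is the value of an LQ problem with nonnegative weights, so it lies between $0$ and the cost of the zero control; see \cite[Chapter 6]{YZ}. Put $A_1=A+BF$ and $C_1=C_0+D_0F$.

For $m\in L^2_{\mathbb F^0}$ define the mean field cost
\begin{equation}\label{Phi}
\begin{aligned}
\Phi(m)={}&\|m\|_R^2+\|Dm+\sigma\|_\Pi^2\\
&+\sup_{v\in L^2_{\mathbb F^0}}\Big\{\|(I-\Gamma)\hat x-\eta\|_Q^2+\E|(I-\Gamma_0)\hat x(T)-\eta_0|_G^2-\|v\|_{R_0}^2\Big\},
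\end{aligned}
\end{equation}
where $d\hat x=(A\hat x+Bm+f)dt+(C_0\hat x+D_0m+v)dW_0$ and $\hat x(0)=x_0$. Let $V=\inf\Phi$.

Given a centralized profile $u$, write
\[
\bar u=\frac1N\sum_iu_i,\quad m=\sP_0\bar u,\quad\delta=\bar u-m,\quad\tilde u_i=u_i-\bar u,\quad\tilde x_i=x_i-\bar x,\quad a_i=Du_i+\sigma .
\]

\begin{proposition}\label{p:id}
Under \emph{(H2)}, the following identity holds in $[0,\infty]$:
\begin{equation}\label{id}
\J_N(u)=\Phi(m)+\frac1N\sum_i\|\tilde u_i-F\tilde x_i\|_\Upsilon^2+\|\delta\|_{R+D^T\Pi D}^2+\Psi(\delta,a/N)-\frac1{N^2}\sum_i\|a_i\|_\Pi^2 .
\end{equation}
\end{proposition}
\begin{proof}
We have $\frac1N\sum_i|x_i-\Gamma\bar x-\eta|_Q^2=\frac1N\sum_i|\tilde x_i|_Q^2+|(I-\Gamma)\bar x-\eta|_Q^2$, and the other costs split in the same way. The deviations do not depend on $v$, since
\begin{equation}\label{dev}
d\tilde x_i=(A\tilde x_i+B\tilde u_i)dt+(C_0\tilde x_i+D_0\tilde u_i)dW_0+a_idW_i-\frac1N\sum_ja_jdW_j,\qquad\tilde x_i(0)=0 .
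\end{equation}
In It\^o's formula for $\frac1N\sum_i|\tilde x_i|_\Pi^2$, the individual noises contribute
\[
\Big(1-\frac1N\Big)\frac1N\sum_i|a_i|_\Pi^2=\frac1N\sum_i|D\tilde u_i|_\Pi^2+|D\bar u+\sigma|_\Pi^2-\frac1{N^2}\sum_i|a_i|_\Pi^2 .
\]
Completing the square with \eqref{ricPi}, we find that the cost of the deviations is
\[
\frac1N\sum_i\|\tilde u_i-F\tilde x_i\|_\Upsilon^2+\|D\bar u+\sigma\|_\Pi^2-\frac1{N^2}\sum_i\|a_i\|_\Pi^2 .
\]
Next, $\bar x=\hat x+z$. Here $\hat x=\sP_0\bar x$ is the state in \eqref{Phi} driven by $(m,\sP_0v)$, and $z$ solves \eqref{z} with inputs $(\delta,a/N,v-\sP_0v)$. Since $\sP_0z=0$ and $\sP_0\delta=0$, all cross terms vanish. The suprema over $\sP_0v$ and over $v-\sP_0v$ can therefore be taken separately. Lemma \ref{l:psi}(ii) now gives \eqref{id}.
\end{proof}

\subsection{Well-posedness of the mean field problem}
\begin{proposition}\label{p:mf}
{\rm(i)} Condition \emph{(F)} holds if and only if \emph{(H2)} holds and $V<\infty$. In that case $V_N^d<\infty$ for all $N$, and $\Phi$ has a unique minimizer $\hat u$, which satisfies
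\begin{equation}\label{strong}
\Phi(m)\ge V+\|m-\hat u\|_R^2,\qquad\|\hat u\|_R^2\le V .
\end{equation}

{\rm(ii)} Condition \emph{(F)} follows from \emph{(H2$'$)}. It also follows from \emph{(H2)} if $f,\eta,\eta_0$ are deterministic.

{\rm(iii)} Under \emph{(F)}, for each $\eps>0$ the $\mathbb F^0$-adapted FBSDE
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
&d\hat x=(A\hat x+B\hat u_\eps+f)dt+\big(C_0\hat x+D_0\hat u_\eps+(1+\eps)^{-1}R_0^{-1}q\big)dW_0,\\
&dp=-\big(A^Tp+C_0^Tq+\bar Q\hat x-(I-\Gamma)^TQ\eta\big)dt+q\,dW_0,\\
&(R+D^T\Pi D)\hat u_\eps+D^T\Pi\sigma+B^Tp+D_0^Tq=0,\\
&\hat x(0)=x_0,\qquad p(T)=\bar G\hat x(T)-(I-\Gamma_0)^TG\eta_0
\end{aligned}\right.
\end{equation}
has a unique square integrable solution, and $\|\hat u_\eps-\hat u\|\to0$ as $\eps\downarrow0$. Under \emph{(H2$'$)} one may take $\eps=0$, and $\hat u_0=\hat u$.
\end{proposition}
\begin{proof}
(i) If (H2) fails, rescaling $v$ shows that $\J_N\equiv\infty$. If (H2) holds and $V=\infty$, the same follows from \eqref{id}. If (H2) holds and $\Phi(m)<\infty$, the profile $u_i\equiv m$ has finite cost by \eqref{id} and Lemma \ref{l:psi}(i). Finally, $\Phi-\|\cdot\|_R^2$ is nonnegative, convex and lower semicontinuous. This gives the minimizer and \eqref{strong}.

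(ii) The first claim is immediate from \eqref{Phi}. For the second, take $m=0$ and write $\hat x=\chi+z$, where $\dot\chi=A\chi+f$ and $\chi(0)=x_0$. Then $z$ is the state in the definition of $\M(v')$, with $v'=v+C_0\chi$, and $\E z=0$. Up to a finite constant, the expression in braces in \eqref{Phi} equals
\[
-\M(v')+2\langle v',R_0C_0\chi\rangle\le\int_0^T\big(-|\E v'|_\Delta^2+2(\E v')^T\Delta H\chi\big)dt\le\int_0^Th|\chi|^2dt<\infty .
\]
Here we used \eqref{square} and Jensen's inequality. Thus $\Phi(0)<\infty$.

(iii) Let $\Phi_\eps$ be \eqref{Phi} with $(1+\eps)R_0$ in place of $R_0$. The underlying payoff is a continuous quadratic functional of $(m,v)$, uniformly convex in $m$ and uniformly concave in $v$. Its gradient, with the sign of the $v$-component reversed, is a strongly monotone affine map. By the Lax--Milgram theorem there is exactly one stationary point, and it is a saddle point. In terms of the adjoint pair $(p,q)$, stationarity is \eqref{fbsde}. So $\hat u_\eps$ minimizes $\Phi_\eps$. Under (H2$'$) this argument also covers $\eps=0$.

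As $\eps\downarrow0$, $\Phi_\eps$ increases pointwise to $\Phi$. For $\eps'<\eps$,
\[
\|\hat u_{\eps'}-\hat u_\eps\|_R^2\le\Phi_\eps(\hat u_{\eps'})-\min\Phi_\eps\le\min\Phi_{\eps'}-\min\Phi_\eps .
\]
The minima increase and are at most $V$, so $\hat u_\eps$ converges to some $m$. By continuity, $\Phi_\eps(m)=\lim_{\eps'\downarrow0}\Phi_\eps(\hat u_{\eps'})\le V$ for every $\eps$. Hence $m=\hat u$.
\end{proof}

\section{Design of the decentralized strategies}

Assume (F). The process $\hat u$ depends only on the common noise and not on $N$. Agent $i$ can solve
\begin{equation}\label{xi}
d\xi_i=A_1\xi_idt+C_1\xi_idW_0+a_i^*dW_i,\qquad a_i^*=D(\hat u+F\xi_i)+\sigma,\qquad\xi_i(0)=0 .
\end{equation}
Then $\xi_i\in\HH_i$ and $\sup_t\E|\xi_i|^2+\|a_i^*\|^2\le c$. The \emph{usual mean field strategy} is
\[
u_i^*=\hat u+F\xi_i .
\]
At the critical level it may have infinite cost, so we modify it.

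Suppose that $\lambda>0$ a.e. Let $\ell(t)$ be the least integer $k\ge0$ with $2^{-k}\le\lambda(t)$, and put $\ell(t)=0$ on the null set where $\lambda(t)=0$. Let $k_N=\lfloor\log_2N\rfloor$. Agent $i$ runs the linear filters
\begin{equation}\label{filter}
d\zeta_i^k=A_1\zeta_i^kdt+C_1\zeta_i^{k-\ell(t)}dW_0+a_i^*dW_i,\qquad\zeta_i^k(0)=0,\qquad k=0,\dots,k_N,
\end{equation}
where $\zeta_i^k\equiv0$ for $k<0$, and applies
\begin{equation}\label{strategy}
\check u_i(t)=\hat u(t)+F(t)\,\zeta_i^{k_N-\ell(t)}(t).
\end{equation}
System \eqref{filter} is linear with bounded coefficients. So it has a unique solution, and $\check u_i\in L^2_{\mathbb G^i}$.

\begin{remark}
One can read $k_N$ as a budget. Each exposure to the common noise at time $t$ uses up $\ell(t)$ units, and terms that exceed the budget are dropped. If $\lambda\ge1$ throughout, then $\check u=u^*$.
\end{remark}

\section{Asymptotic optimality}

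\begin{definition}
The \emph{loss} of a decentralized profile $u$ is $\J_N(u)-V_N^c$. A sequence of such profiles is \emph{asymptotically optimal} if its loss tends to $0$ as $N\to\infty$.
\end{definition}

\begin{theorem}\label{t:main}
Assume \emph{(H1)}, \emph{(F)} and $\lambda>0$ a.e. Then the strategies \eqref{strategy} are asymptotically optimal. For every $\alpha\in(0,1]$ with $\Lambda_\alpha<\infty$, and every $N\ge2$,
\begin{equation}\label{rate}
0\le\J_N(\check u)-V_N^c\le c\,e^{c\Lambda_\alpha}N^{-\alpha}.
\end{equation}
If $\Lambda_1<\infty$, the bound with $\alpha=1$ also holds for $u^*$.
\end{theorem}

\begin{corollary}\label{c:main}
Assume \emph{(H1)}.

{\rm(i)} Under \emph{(H2$'$)}, both $\check u$ and $u^*$ have loss $O(1/N)$.

{\rm(ii)} The same is true under \emph{(F)} if $C_0$ is invertible. In this case $\Lambda_1\le c|(R_0C_0)^{-1}|^2$.

{\rm(iii)} Assume \emph{(F)}, and let $S_0=A^TR_0+R_0A+\bar Q$ be positive definite on $\ker(C_0^TR_0)$. Then $\check u$ has loss $O(N^{-\alpha})$ for every $\alpha<1$.
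\end{corollary}

Part (i) sharpens the rate in the main theorem of \cite{HWY} and removes its convexity and solvability hypotheses. The other statements also cover the critical level.

\subsection{A variational representation of the loss}
Write $\xi=\xi_1$, $a^*=a_1^*$ and $\mu^*=F\xi$. For $\mu\in\HH_1$, let $\mu_i$ be the same functional of $(W_0,W_i)$ as $\mu$ is of $(W_0,W_1)$. Let $u[\mu]$ be the profile $u_i=\hat u+\mu_i$, so that $u[\mu^*]=u^*$. Define
\[
\rho_N=\inf_{\mu\in\HH_1}\Big\{\|\mu-\mu^*\|^2+\frac1N\psi(\mu)\Big\}.
\]

\begin{proposition}\label{p:red}
Under \emph{(F)}, $|V_N^c-V|\le c/N$, and for $\mu\in\HH_1$,
\begin{gather}
\J_N(u[\mu])-V_N^c\le c\Big(\|\mu-\mu^*\|^2+\frac{\psi(\mu)+1}N\Big),\label{up}\\
c^{-1}\rho_N-c/N\le g_N\le c\rho_N+c/N .\label{two}
\end{gather}
If $\psi(\mu)=\infty$, then $\J_N(u[\mu])=\infty$ for every $N$.
\end{proposition}
\begin{proof}
\emph{The centralized value.} Solve \eqref{dev} with $\tilde u_i=F\tilde x_i$ and $a_i=D(\hat u+F\tilde x_i)+\sigma$. The sum $\sum_i\tilde x_i$ solves a homogeneous linear equation, so it vanishes. Thus the profile $u_i=\hat u+F\tilde x_i$ has these deviations, with $m=\hat u$ and $\delta=0$. Gronwall's inequality for $\frac1N\sum_i\E|\tilde x_i|^2$ gives $\frac1N\sum_i\|a_i\|^2\le c$. By \eqref{id} and Lemma \ref{l:psi}(i), $V_N^c\le V+c/N$.

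Conversely, taking $v=0$ in \eqref{cost} gives $\J_N(u)\ge\frac1N\sum_i\|u_i\|_R^2$. So a profile with $\J_N(u)\le V_N^c+1$ has $\frac1N\sum_i\|a_i\|^2\le c$. Then \eqref{id} gives $\J_N(u)\ge V-c/N$.

\emph{Symmetric profiles.} Let $u_i=m+\mu_i$, with $m\in L^2_{\mathbb F^0}$ and $\mu\in\HH_1$. Then $\delta=\frac1N\sum_i\mu_i$ and $\tilde x_i=y_i-\frac1N\sum_jy_j$, where $y_i\in\HH_i$ solves
\[
dy_i=(Ay_i+B\mu_i)dt+(C_0y_i+D_0\mu_i)dW_0+a_idW_i,\qquad y_i(0)=0 .
\]
Since the spaces $\HH_i$ are orthogonal, \eqref{id} becomes
\begin{equation}\label{sym}
\J_N(u)=\Phi(m)+\Big(1-\frac1N\Big)\|\mu-Fy_1\|_\Upsilon^2+\frac{\|\mu\|_{R+D^T\Pi D}^2-\|a_1\|_\Pi^2}N+\Psi(\delta,a/N).
\end{equation}
By Lemma \ref{l:psi}, $\psi(\delta)=\psi(\mu)/N$, and therefore
\begin{equation}\label{Psib}
\frac{\psi(\mu)}{2N}-\frac{\|a_1\|_K^2}N\le\Psi(\delta,a/N)\le\frac{2\psi(\mu)+2\|a_1\|_K^2}N .
\end{equation}
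This proves the last assertion.

The process $y_1-\xi$ solves a linear equation with inputs $\mu-\mu^*$ and $m-\hat u$. Substituting $\mu-\mu^*=F(y_1-\xi)+(\mu-Fy_1)$, we may also view it as a linear equation with inputs $\mu-Fy_1$ and $m-\hat u$. The standard estimate for each form gives
\begin{equation}\label{equiv}
\|\mu-Fy_1\|\le c\big(\|\mu-\mu^*\|+\|m-\hat u\|\big),\qquad\|\mu-\mu^*\|\le c\big(\|\mu-Fy_1\|+\|m-\hat u\|\big).
\end{equation}
For $m=\hat u$ we have $\|\mu\|^2+\|a_1\|^2\le c(1+\|\mu-\mu^*\|^2)$. So \eqref{sym}--\eqref{equiv} give \eqref{up}, and with it the upper bound in \eqref{two}. The choice $\mu=0$ shows that $V_N^d\le c$.

\emph{The lower bound.} Write a decentralized profile as $u_i=\phi_i(W_0,W_i)$. For each permutation $\pi$, the profile $\phi_{\pi(i)}(W_0,W_i)$ has the same cost. By convexity, averaging over $\pi$ does not increase the cost. So it suffices to consider symmetric profiles with $\J_N(u)\le V_N^d+1$. For these, $\|a_1\|\le c$. Then \eqref{strong} and \eqref{sym}--\eqref{equiv} give
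\[
\J_N(u)-V\ge\|m-\hat u\|_R^2+\frac12\|\mu-Fy_1\|_R^2+\frac{\psi(\mu)}{2N}-\frac cN\ge c^{-1}\rho_N-\frac cN .\qedhere
\]
\end{proof}

\begin{corollary}\label{c:dich}
Assume \emph{(H1)} and \emph{(F)}. Either $u^*$ has loss $O(1/N)$, or else $\J_N(u^*)=\infty$ for every $N$ and $Ng_N\to\infty$.
\end{corollary}
\begin{proof}
If $\psi(\mu^*)<\infty$, use \eqref{up}. Otherwise $\J_N(u^*)=\infty$. If $N\rho_N$ were bounded along a subsequence, there would be processes converging to $\mu^*$ on which $\psi$ is bounded. This contradicts lower semicontinuity. Now use \eqref{two}.
\end{proof}

\subsection{Proof of Theorem \ref{t:main} in three steps}

\emph{Step 1. Decomposition into levels.} By the Wiener--It\^o expansion, a variable $X\in L^2(\mathcal G_T^1)$ with $\sP_0X=0$ is an orthogonal sum of iterated integrals
\[
\int_{0<t_1<\dots<t_p<T}\varphi_{j_1\dots j_p}(t_1,\dots,t_p)\,dW_{j_1}(t_1)\cdots dW_{j_p}(t_p),
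\]
over words $(j_1,\dots,j_p)\in\{0,1\}^p$ containing at least one letter $1$. For such a word, define the \emph{level} of $(t_1,\dots,t_p)$ as the sum of $\ell(t_l)$ over the positions $l$ after the last letter $1$. Let $\sL_k$ multiply each kernel by the indicator that the level equals $k$. Thus $\sL_k=0$ for $k<0$.

By the It\^o isometry, the $\sL_k$ are mutually orthogonal projections whose sum is the identity. They preserve $\mathcal G_t^1$-measurability, so they act on $\HH_1$. They commute with deterministic matrices and with integration in time. Appending a letter $1$ resets the level to $0$, and appending a letter $0$ at time $s$ adds $\ell(s)$. Therefore
\begin{equation}\label{rules}
\sL_k\int_0^t\phi\,dW_1=\one_{\{k=0\}}\int_0^t\phi\,dW_1,\qquad\sL_k\int_0^t\phi'\,dW_0=\int_0^t\sL_{k-\ell(s)}\phi'(s)\,dW_0(s)
\end{equation}
for $\phi\in L^2_{\mathbb G^1}$ and $\phi'\in\HH_1$. Applying these rules to \eqref{xi}, we see that $\xi^k:=\sL_k\xi$ satisfies
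\begin{equation}\label{xik}
d\xi^k=A_1\xi^kdt+C_1\xi^{k-\ell(t)}dW_0+\one_{\{k=0\}}a^*dW_1,\qquad\xi^k(0)=0 .
\end{equation}
By uniqueness in \eqref{filter}, $\zeta_1^k=\sum_{j\le k}\xi^j$. Put $\mu^k(t)=F(t)\xi^{k-\ell(t)}(t)$ for $k\ge0$. These processes are orthogonal, and
\[
\mu^*=\sum_{k\ge0}\mu^k,\qquad\check u=u[\check\mu]\quad\text{with}\quad\check\mu=\sum_{k=0}^{k_N}\mu^k .
\]

\medskip
\emph{Step 2. A weighted bound for the adversary's gain.} Let $\theta(t)=2^{-\ell(t)/2}$, so that $\theta\le1$ and $\theta^2I\le\Delta$ a.e. The operator $\sT=\sum_k2^{-k/2}\sL_k$ is a self-adjoint contraction. By \eqref{rules}, $\sT\int_0^t\phi'\,dW_0=\int_0^t\theta\,\sT\phi'\,dW_0$ for $\phi'\in\HH_1$. We claim that
\begin{equation}\label{key}
\psi(\theta\,\sT\nu)\le c\|\nu\|^2\qquad\text{for all }\nu\in\HH_1 .
\end{equation}

Let $\mu=\theta\,\sT\nu$, so that $\|\mu\|\le\|\nu\|$. By Lemma \ref{l:psi}(iii) it suffices to consider $v\in\HH_1$. Then the processes $z,w$ in \eqref{z}, with $b=0$, belong to $\HH_1$. Put
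\[
\beta=\|w-Hz\|_\Delta,\qquad z'=\sT z,\qquad w'=\theta\,\sT w,\qquad e'=\sT\big(\theta(w-Hz)\big).
\]
Then $\|e'\|\le\beta$, and
\[
dz'=(Az'+B\,\sT\mu)dt+w'dW_0,\qquad w'=\theta Hz'+e',\qquad z'(0)=0 .
\]
Although $H$ need not be square integrable, we have $|\theta H|^2\le h$, and $h$ is integrable by \eqref{h}. Gronwall's inequality therefore gives
\[
\sup_t\E|z'(t)|^2+\|w'\|^2\le c\big(\beta^2+\|\nu\|^2\big).
\]
Since $\sT$ is self-adjoint,
\[
\langle\mu,\Theta z+D_0^TR_0w\rangle=\langle\nu,\theta\,\Theta z'+D_0^TR_0w'\rangle\le c\|\nu\|\big(\beta+\|\nu\|\big).
\]
By \eqref{square}, $\I(\mu,0;v)\le-\beta^2+c\|\nu\|(\beta+\|\nu\|)\le c\|\nu\|^2$. This proves \eqref{key}.

\medskip
\emph{Step 3. Truncation.} At time $t$ the variable $\mu^k(t)$ has level $k-\ell(t)$. Hence $\theta\,\sT\mu^k=2^{-k/2}\mu^k$, and $\check\mu=\theta\,\sT\nu$ with $\nu=\sum_{k\le k_N}2^{k/2}\mu^k$. By \eqref{key} and orthogonality,
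\[
\psi(\check\mu)\le c\sum_{k\le k_N}2^k\|\mu^k\|^2,\qquad\|\check\mu-\mu^*\|^2=\sum_{k>k_N}\|\mu^k\|^2 .
\]
Inserting this in \eqref{up} gives
\begin{equation}\label{sum}
\J_N(\check u)-V_N^c\le\frac cN+c\sum_{k\ge0}\min\Big\{1,\frac{2^k}N\Big\}\|\mu^k\|^2 .
\end{equation}
Since $\sum_k\|\mu^k\|^2=\|\mu^*\|^2<\infty$, the right side tends to $0$ by dominated convergence.

Now let $\Lambda_\alpha<\infty$. As $2^\ell\le\max\{1,2/\lambda\}$, we have $\int_0^T2^{\alpha\ell}dt\le T+2\Lambda_\alpha$. Put $s_j(t)=\sum_{k=0}^j2^{\alpha k}\E|\xi^k(t)|^2$. It\^o's formula and \eqref{xik} give
\[
s_j(t)\le\|a^*\|^2+c\int_0^t2^{\alpha\ell(\tau)}s_j(\tau)\,d\tau .
\]
Thus $s_j\le ce^{c\Lambda_\alpha}$ uniformly in $j$ and $t$, and
\begin{equation}\label{mom}
\sum_{k\ge0}2^{\alpha k}\|\mu^k\|^2\le c\int_0^T2^{\alpha\ell(t)}\sup_js_j(t)\,dt\le ce^{c\Lambda_\alpha}.
\end{equation}
The inequality $\min\{1,x\}\le x^\alpha$, together with \eqref{sum} and \eqref{mom}, proves \eqref{rate}.

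If $\Lambda_1<\infty$, then $\nu=\sum_{k\ge0}2^{k/2}\mu^k$ lies in $\HH_1$ by \eqref{mom}, and $\mu^*=\theta\,\sT\nu$. So $\psi(\mu^*)\le ce^{c\Lambda_1}$, and \eqref{up} applies to $u^*$. \hfill$\Box$

\begin{proof}[Proof of Corollary \ref{c:main}]
(i) Condition (F) holds by Proposition \ref{p:mf}, and $\min_t\lambda(t)>0$ by Proposition \ref{p:ric}.

(ii) The relation $\Delta H=R_0C_0$ makes $\Delta$ invertible a.e. Then $\tr\Delta^{-1}\le|(R_0C_0)^{-1}|^2h$, and \eqref{h} applies.

(iii) By compactness of the unit sphere, there are $\kappa,\gamma>0$ with $S_0+\kappa R_0C_0C_0^TR_0\ge\gamma I$. Since $0\le\Delta\le R_0$, we have $C_0^TR_0C_0=H^T\Delta R_0^{-1}\Delta H\le H^T\Delta H$. So \eqref{ricK} yields
\[
\dot\Delta\ge S_0-A^T\Delta-\Delta A\ge\gamma I-\kappa\Delta HH^T\Delta-A^T\Delta-\Delta A .
\]
Fix $\alpha\in(0,1)$, and let $X=\Delta+sI$ with $0<s\le1$. The matrices $X^{-\alpha}$ and $\Delta$ commute, and $|X^{-\alpha}\Delta|\le c$. Multiplying by $X^{-\alpha}$ and taking traces gives
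\[
\gamma\tr X^{-\alpha}\le\frac1{1-\alpha}\frac d{dt}\tr X^{1-\alpha}+c\kappa h+c .
\]
Integrate and let $s\downarrow0$. This shows that $\Lambda_\alpha<\infty$, and in particular that $\lambda>0$ a.e.
\end{proof}

\section{The order of the least loss}\label{s:sharp}

In this section we assume $H\in L^2(0,T)$, which is automatic if $C_0=0$. Constants may depend on all the data, but not on $N$. We write $\asymp$ for equality up to such constants, for large $N$. Let $Y$ solve the linear equation
\begin{equation}\label{Y}
\dot Y+A^TY+YA_1+\Theta^TF+H^TZ=0,\qquad Z=YC_1+R_0D_0F,\qquad Y(T)=0,
\end{equation}
and define
\[
\Sigma(t)=\E[\xi(t)\xi(t)^T],\qquad\Xi=Z\Sigma Z^T,\qquad\omega_N=\int_0^T\frac{dt}{1+N\lambda(t)} .
\]
The matrix function $\Xi$ is continuous and nonnegative definite.

\begin{theorem}\label{t:sharp}
Assume \emph{(H1)}, \emph{(F)} and $H\in L^2(0,T)$. Then
\begin{equation}\label{sharp}
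c^{-1}\int_0^T\tr\big[(I+N\Delta)^{-1}\Xi\big]dt-\frac cN\le g_N\le c\,\omega_N .
\end{equation}

{\rm(i)} If $\Delta+\Xi>0$ a.e., then $g_N\to0$ if and only if $\lambda>0$ a.e.

{\rm(ii)} If $\Delta+\Xi>0$ on all of $[0,T]$, then $g_N+1/N\asymp\omega_N$.
\end{theorem}
\begin{proof}
For a Borel set $E\subset[0,T]$, let
\[
d\xi_E=A_1\xi_Edt+\one_EC_1\xi_EdW_0+a^*dW_1,\qquad\xi_E(0)=0,\qquad\mu_E=\one_EF\xi_E .
\]
The difference $\xi-\xi_E$ solves a linear equation forced by $\one_{E^c}C_1\xi\,dW_0$. Hence $\sup_t\E|\xi_E|^2\le c$ and $\|\mu_E-\mu^*\|^2\le c\Leb(E^c)$.

Define $(Y_E,Z_E)$ by \eqref{Y}, with the term $\Theta^TF+H^TZ$ multiplied by $\one_E$. These functions are bounded uniformly in $E$. Let $z,w$ be as in \eqref{z}, with $b=0$ and any $\mu,v$. It\^o's formula for $z^TY_E\xi_E$, which vanishes at both endpoints, gives
\begin{equation}\label{dual}
\langle\mu_E,\Theta z+D_0^TR_0w\rangle=\langle w-Hz,\one_EZ_E\xi_E\rangle+\langle B\mu,Y_E\xi_E\rangle .
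\end{equation}

\emph{Upper bound.} Take $E=\{\lambda\ge1/N\}$ and $\mu=\mu_E$. By \eqref{square} and \eqref{dual},
\[
\I(\mu_E,0;v)\le-\|w-Hz\|_\Delta^2+2\langle w-Hz,\one_EZ_E\xi_E\rangle+c\le c\int_E\lambda^{-1}dt+c .
\]
Each of $\Leb(E^c)$, $N^{-1}\int_E\lambda^{-1}dt$ and $N^{-1}$ is at most $c\,\omega_N$. So \eqref{up} shows that $u[\mu_E]$ has loss at most $c\,\omega_N$.

\emph{Lower bound.} Since $\psi(0)=0$, in the definition of $\rho_N$ we may assume $\|\mu-\mu^*\|\le\|\mu^*\|$. Given $e\in\HH_1$, solve
\[
dz=(Az+B\mu)dt+w\,dW_0,\qquad w=Hz+Ne,\qquad z(0)=0 .
\]
Because $H\in L^2$, this equation is well posed and $\|z\|+\|w\|\le c(1+N\|e\|)$. Thus $v=w-C_0z-D_0\mu$ is admissible. In \eqref{square}, write the first argument of the inner product as $\mu^*+(\mu-\mu^*)$, and apply \eqref{dual} with $E=[0,T]$. This gives
\[
\psi(\mu)\ge-N^2\|e\|_\Delta^2+2N\langle e,Z\xi\rangle-cN\|\mu-\mu^*\|\,\|e\|-c .
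\]
By Young's inequality, for some constant $c_1\ge1$,
\[
\|\mu-\mu^*\|^2+\frac{\psi(\mu)}N\ge2\langle e,Z\xi\rangle-\|e\|_{c_1I+N\Delta}^2-\frac cN .
\]
Choose $e=(c_1I+N\Delta)^{-1}Z\xi$. The right side is then at least $c_1^{-1}\int_0^T\tr[(I+N\Delta)^{-1}\Xi]dt-c/N$. Now \eqref{two} completes the proof of \eqref{sharp}.

For (i), note that $\omega_N\to0$ if $\lambda>0$ a.e. On the other hand, $(I+N\Delta)^{-1}$ decreases to the orthogonal projection $P$ onto $\ker\Delta$. We have $\tr(P\Xi)=\tr(P(\Delta+\Xi))$, which is positive at almost every $t$ with $\lambda(t)=0$.

For (ii), continuity gives $\Xi\ge c^{-1}I-\Delta$. Therefore $\tr[(I+N\Delta)^{-1}\Xi]\ge c^{-1}(1+N\lambda)^{-1}-n/N$.
\end{proof}

\begin{remark}
Under the hypotheses of (ii), the exponent in Theorem \ref{t:main} cannot be improved. Indeed, $g_N=O(N^{-\alpha})$ with $\alpha\in(0,1]$ forces $\Leb\{\lambda\le1/N\}\le2\omega_N=O(N^{-\alpha})$. This implies $\Lambda_{\alpha'}<\infty$ for every $\alpha'\in(0,\alpha)$.
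\end{remark}

\begin{remark}\label{r:an}
If $C_0=0$, then $K$ solves a linear equation and $\Delta$ is real analytic. Suppose that $\det\Delta\not\equiv0$, as happens when $\bar G<R_0$. The eigenvalues of $\Delta$ can be chosen analytic \cite[Section II.6]{Kato}, so $\lambda$ has finitely many zeros, each of integer order. Let $p$ be the largest order, with $p=0$ if there is no zero. Then $\omega_N$ has order $1/N$ for $p=0$, $(\log N)/N$ for $p=1$, and $N^{-1/p}$ for $p\ge2$.
\end{remark}

In the examples, $r=n$, $C_0=D=0$, $B=R=R_0=G=I$, and $x_0,f,\eta,\eta_0$ vanish.

\begin{example}[Order $1/N$ under uniform concavity]
Let $n=1$, $A=D_0=Q=\Gamma=0$ and $\sigma=\Gamma_0=1$. Then $\bar Q=\bar G=0$, so (H2$'$) holds and $\Psi=0$. Here $\Pi(t)=(1+T-t)^{-1}$, and \eqref{id} gives $V_N^c=(1-\frac1N)\log(1+T)$.

A symmetric decentralized profile costs $\|m\|^2+\|\mu\|^2+(1-\frac1N)\E y(T)^2$, where $dy=\mu\,dt+dW_1$ and $y(0)=0$. Solving this scalar LQ problem gives $V_N^d=\log(1+(1-\frac1N)T)$. Hence
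\[
Ng_N\to\log(1+T)-\frac T{1+T}>0 .
\]
So the rate in Corollary \ref{c:main}(i) is sharp.
\end{example}

\begin{example}[Slower rates at the critical level]\label{e:slow}
Let $b=(1,0,\dots,0)^T\in\R^n$. Let $J$ be the skew-symmetric tridiagonal matrix with ones above the diagonal, so $J=0$ if $n=1$. Take
\[
A=J-\tfrac12bb^T,\qquad D_0=\Gamma=I,\qquad\Gamma_0=0,\qquad Q=bb^T+\tfrac12I,\qquad\sigma=b .
\]
Then $\bar Q=0$, $\bar G=I$ and $A+A^T=-bb^T$. With $\tau=T-t$,
\[
K(t)=e^{A^T\tau}e^{A\tau},\qquad\Delta(t)=\int_0^\tau e^{A^Ts}bb^Te^{As}ds .
\]
By Propositions \ref{p:ric} and \ref{p:mf}, (F) holds. Since $\Delta(T)=0$, (H2$'$) fails.

The matrix $A$ is tridiagonal with nonzero off-diagonal entries, so $(A,b)$ is controllable and $(A,b^T)$ is observable. Hence $\Delta(t)>0$ for $t<T$. Moreover,
\[
b^Te^{As}x=\sum_{j=0}^{n-1}p_js^j+O(s^n|x|),
\]
where $x\mapsto(p_0,\dots,p_{n-1})$ is invertible. After rescaling $s$, the integral over $[0,\tau]$ of the square of this polynomial is comparable to $\sum_jp_j^2\tau^{2j+1}$. The remainder contributes $O(\tau^{2n+1}|x|^2)$. So $\lambda(t)$ is comparable to $\tau^{2n-1}$ as $\tau\downarrow0$.

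Equation \eqref{ricPi} gives $\Pi\equiv I$ and $F\equiv-\frac12I$. Thus $A_1=A-\frac12I$ and $Z(T)=-\frac12I$. By controllability, $\Sigma(T)\ge\int_0^Te^{A_1s}bb^Te^{A_1^Ts}ds>0$. Hence $\Xi(T)>0$, and $\Delta+\Xi>0$ on $[0,T]$. Theorem \ref{t:sharp}(ii) yields
\[
g_N\asymp\frac{\log N}N\quad(n=1),\qquad g_N\asymp N^{-1/(2n-1)}\quad(n\ge2).
\]
For $n\ge2$, asymptotic optimality holds, but no decentralized strategy reaches even the rate $N^{-1/2}$.
\end{example}

\begin{example}[Failure of asymptotic optimality]\label{e:fail}
Let $n=1$, $A=\Gamma_0=0$, $D_0=\Gamma=\sigma=1$ and $Q=\frac12$. Then $K\equiv1$, so (F) holds and $\Delta\equiv0$. As before, $\Pi\equiv1$, $F\equiv-\frac12$ and $\Xi(T)>0$. By \eqref{sharp}, $\liminf_Ng_N\ge c^{-1}\int_0^T\Xi\,dt>0$. So the hypothesis $\lambda>0$ a.e.\ cannot be omitted from Theorem \ref{t:main}.
\end{example}

In Examples \ref{e:slow} and \ref{e:fail} we have $Ng_N\to\infty$. By Corollary \ref{c:dich}, the usual mean field strategy therefore has infinite worst-case cost in these examples, for every $N$.

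\section{Concluding remarks}

For the model of \cite{HWY}, uniform concavity in the volatility gives a loss of $O(1/N)$ per agent, but asymptotic optimality does not require it. A finite value and an almost everywhere invertible Riccati weight suffice, and the integrability of the inverse weight controls the rate. When the gain $H$ is not square integrable, Theorem \ref{t:main} still applies, but our only lower bound is the variational one in \eqref{two}. An explicit order in that case remains to be found. We have also not treated state-dependent individual noise, or strategies that react to the observed volatility.

\end{document}
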